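# Surrogate vs. Target: Does Every Rate-Optimal Learner Value Its Data Like Nearest Neighbors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Shapley values of training points are out of reach for most models. A popular substitute is the Shapley value of a $K$-nearest neighbor ($K$NN) classifier on a fixed embedding. This surrogate never looks at the model it replaces.

*Why should it say anything about that model? Is the same true of leave-one-out scores?* We show that statistical accuracy alone forces agreement. Take any learner that estimates Hölder-smooth label probabilities at the minimax rate $N^{-\gamma}$, and perturb the target slightly at random. We prove that the exact Shapley reward for a correct label is spread over the neighbors of a validation point by the $1/\text{rank}$ law of $K$NN-Shapley, with $K=N^\gamma$ and scale factor $1/(1-\gamma)$. No stability, linearity or differentiability is assumed, and deep ReLU networks are covered. The law holds in expectation up to ranks of order $N$, and on a single training set up to rank $\sqrt{NK}$. Both error terms are sharp. We also prove that individual Shapley values have a constant positive correlation with the surrogate, for one validation point and, if the learner is stable, for validation sets of every size. Leave-one-out scores have no such guarantee.

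## 1. Introduction

Data importance scores are used to find noisy labels, to summarize datasets and to pay contributors. The Shapley value [3, 4] is a principled score, but its definition involves exponentially many trained models. Jia et al. [1] proposed computing it for a $K$NN classifier over a pre-trained embedding instead, and found that this works well for very different target models. Their analysis leaves two questions.

**Q1: Does the surrogate reflect the target model?** The evidence in [1] is mixed. The surrogate is useful in five applications and insensitive to the embedding. Yet its rank correlation with the Shapley values of a neural network was only 0.08, and 0.22 after grouping points. To our knowledge, no theorem relates $K$NN-Shapley to the Shapley values of a general learner.

**Q2: Does Shapley beat leave-one-out beyond $K$NN?** For $K$NN, leave-one-out (LOO) scores see only the $K$ nearest points, while Shapley values see every rank. For stable learners, [1] compares upper bounds that differ by a factor $\log N$. Upper bounds cannot show that the gap is real.

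**Technical Contributions.** We answer both questions in the standard nonparametric model, treating the learner as a black box.

- **A universal law.** Every rate-optimal learner has the rank profile of $K$NN-Shapley, in every smooth embedding (Theorem 2). The law survives a loss of $o(\log N)$ in root mean squared error. This tolerance is sharp, and so is the range of ranks on which the law holds for a single dataset (Theorem 3).
- **Individual values.** The exact values have a constant positive correlation with $K$NN-Shapley (Theorem 4).
- **Separation from LOO.** In expectation, LOO hands out one unit of reward, all near the validation point, while Shapley hands out $\log N$ units. LOO can be asymptotically uncorrelated with every $K$NN surrogate (Theorem 5).
- **Specific learners.** The law covers deep ReLU networks, and a version holds for 0–1 accuracy (Section 4).

The reason is simple. Consider a local change of the target, in a neighborhood of mass $u$. An optimal learner with $k\gg u^{-1/(1-\gamma)}$ points must follow it, or its bias would be too large. With far fewer points it cannot follow it, or its variance would be too large. Shapley gives weight $1/k$ to sample size $k$, so the neighborhood earns a harmonic sum that does not depend on the learner.

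## 2. Background: Data Importance and Its Surrogate

Let $D=\{(x_i,y_i)\}_{i=1}^N$ with $y_i\in\{0,1\}$. A learner maps a nonempty subset $S$ to a function $f_S$ with values in $[0,1]$, its probability for label 1. For a randomized learner, $f_S$ is the mean prediction. As in [1], the utility at a validation point $(x,y)$ is the confidence in the right label: $U(S)=f_S(x)$ if $y=1$, and $1-f_S(x)$ otherwise. We set $U(\emptyset)=0$, and average over validation points when there are several.

### 2.1 Leave-One-Out and Shapley Value-based Methods

The LOO score of point $i$ is $U(D)-U(D\setminus i)$. Its Shapley value is

$$\nu_i=\frac1N\sum_{S\subseteq D\setminus i}\binom{N-1}{|S|}^{-1}\big[U(S\cup i)-U(S)\big].$$

The *label premium* $\delta_i(x)$ is the value of $\nu_i$ when $y_i=y$, minus its value when $y_i\ne y$, with everything else fixed. It does not depend on $y$, and it captures the entire dependence of $\nu_i$ on the point's own label.

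**$K$NN surrogate.** Let $(j)$ index the $j$th nearest training point to $x$ in the embedding. The surrogate utility is $\frac1K\sum_{j\le\min(K,|S|)}\mathbf 1[y_{(j)}=y]$, with ranks taken in $S$. Unrolling the recursion of [2] gives the following.

**Theorem 1 (Jia et al. [2]).** *For $y=1$ and $K\le N$, put $j'=\max(j,K)$. The $K$NN-Shapley value is*

$$\nu^K_{(j)}=\frac{y_{(j)}}{j'}-\sum_{l=j'+1}^N\frac{y_{(l)}}{l(l-1)} .$$

So the surrogate's premium at rank $j$ is $1/\max(j,K)$.

**Other learners.** Kwon et al. [5] give formulas for distributional Shapley values in several specific models. Tamine et al. [6] find a leading term of order $\log N/N$ when the utility is a smooth function of a kernel mean embedding. Liu et al. [7] obtain population limits for penalized risk minimization and gradient flow. These results use the formula or the derivative of a given procedure, and they do not compare different learners. Yang et al. [8] exploit locality in models that have it by construction. Zhao et al. [9] observe attributions that are consistent across architectures. Our premium is a Shapley analogue of the target-response Jacobian of [10].

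Our first-order argument uses the integration by parts behind the van Trees inequality [11]. It is close in spirit to the bias–variance bounds of [12], which also constrain all estimators. Concentration comes from a second-order Stein identity (see [13]) and Hoeffding's decomposition [14].

### 2.2 Statistical Model

Training features are i.i.d. from $\mu$, which has a smooth positive density $p$ on $\mathcal X=[0,1]^d$. Validation features come from $Q$, which has a continuous density $q$ with compact support in the interior of $\mathcal X$. Labels are Bernoulli with mean $\eta(x)$.

The embedding $\iota$ is any smooth injective immersion of a neighborhood of $\mathcal X$ into a Euclidean space of any dimension. We assume that, for each $x$, the distance $|\iota(x_1)-\iota(x)|$ has no atoms. The learner need not know $\iota$.

Fix a non-integer $\alpha>0$. Let $\mathcal H$ consist of the functions $\eta:\mathcal X\to[1/4,3/4]$ with $\alpha$-Hölder norm at most a given radius. Put

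$$\gamma=\frac{2\alpha}{2\alpha+d},\qquad \kappa=\frac1{1-\gamma},\qquad K=\lceil N^\gamma\rceil .$$

The minimax squared error from $k$ samples has order $k^{-\gamma}$ [15].

**Definition 1.** A learner is *$C$-optimal*, for $C\ge1$, if $\mathbb E\int(f_S-\eta)^2dQ\le C^2k^{-\gamma}$ for all $\eta\in\mathcal H$ and all sample sizes $k\le N$. It is *$\Lambda$-stable*, for $\Lambda\geq1$, if replacing one of $k$ training points changes $f_S$ by at most $\Lambda/k$ in $L^1(Q)$.

The factor $C$ may grow with $N$. One example is the usual kernel estimator

$$f^0_S(x)=\frac1{kh^d}\sum_{i\in S}\frac{y_i}{p(x_i)}\varphi_0\Big(\frac{x_i-x}h\Big),$$

clipped to $[1/4,3/4]$. Here $\varphi_0$ is a bounded, compactly supported kernel of order greater than $\alpha$, and $h$ is a small multiple of $k^{-1/(2\alpha+d)}$. This estimator is $O(1)$-optimal and $O(1)$-stable.

**The target.** Take any $\eta_0$ with values in $[1/3,2/3]$ and Hölder norm at most half the radius. We perturb it by a standard wavelet prior [16]:

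$$\eta=\eta_0+\tau\xi_*+\sum_\lambda\sigma_\lambda\xi_\lambda\psi_\lambda,\qquad \sigma_\lambda=\tau2^{-|\lambda|(\alpha+d/2)} .$$

Here $(\psi_\lambda)$ is a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ with regularity above $\alpha+d/2$, and $|\lambda|\ge0$ is the level. The $\xi$'s are i.i.d. with density $\pi(t)\propto(1-t^2)^4$ on $[-1,1]$. The constant $\tau>0$ is arbitrary, provided it is small enough that $\eta\in\mathcal H$ always.

Expectations include $\eta$ from now on. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the model and on the cutoff $G$ below. They never depend on the learner, $N$, $J$, $C$ or $\Lambda$.

## 3. Theoretical Comparison Between Surrogate and Exact Values

### 3.1 Performance Metric 1: Value by Neighbor Rank

We first ask how much premium goes to the $J$ nearest neighbors. Fix a smooth nonincreasing $G$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Define

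$$M(J)=\int\sum_{j=1}^NG(j/J)\,\delta_{(j)}(x)\,dQ(x).$$

Throughout, $K\le J\le c_0N$ for a small constant $c_0$. For the surrogate, Theorem 1 gives $M_{\rm knn}(J)=\log(J/K)+O(1)$.

**Theorem 2 (Harmonic law).** *Every $C$-optimal learner satisfies*

$$\text{(a)}\quad |\mathbb EM(J)-\kappa M_{\rm knn}(J)|\lesssim C,$$

$$\text{(b)}\quad \mathbb E|M(J)-\kappa M_{\rm knn}(J)|\lesssim C\Big(1+\frac J{\sqrt{NK}}\Big).$$

*If it is also $\Lambda$-stable, then*

$$\text{(c)}\quad \mathbb E|M(J)-\kappa M_{\rm knn}(J)|\lesssim\Lambda\Big(\log 2C+\sqrt{J/N}\,\log N\Big).$$

All proofs are in the appendix. Suppose $C=o(\log N)$ and $KN^\epsilon\le J\le\sqrt{NK}$ for a fixed $\epsilon>0$. Then $M(J)/M_{\rm knn}(J)\to\kappa$ in probability, so the law is visible on a single training set. For $O(1)$-stable learners, it suffices that $C=N^{o(1)}$ and $KN^\epsilon\le J=o(N)$.

The leading term depends only on the exponent $\gamma$ of the learning curve. In particular, it is the same for every embedding.

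**Theorem 3 (Sharpness).** *There are constants $C_0,c_1>0$ with the following property. If $C_0\le C\le c_1(N/J)^{\alpha/d}$, then some $C$-optimal learner has*

$$|\mathbb EM(J)-\kappa M_{\rm knn}(J)|\gtrsim C,$$

*and some $C$-optimal learner has*

$$\mathbb E|M(J)-\kappa M_{\rm knn}(J)|\gtrsim CJ/\sqrt{NK}.$$

Thus the law can fail when $C$ has order $\log N$. Without stability, it can also fail on single datasets once $J$ reaches order $\sqrt{NK}\log N$.

### 3.2 Performance Metric 2: Correlation of Individual Values

A learner can discard half of its data and remain rate-optimal. So we cannot expect individual values to coincide, but we can ask for correlation. For two value vectors, define

$$\cos(\nu,\nu')=\frac{\mathbb E\sum_i\nu_i\nu_i'}{\big(\mathbb E\sum_i\nu_i^2\cdot\mathbb E\sum_i\nu_i'^2\big)^{1/2}} .$$

The expectation covers the target, the training set, and $m$ i.i.d. validation points.

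**Theorem 4 (Shapley values transfer).** *Let $\nu$ be the exact Shapley values of a $C$-optimal learner.*

*(a) There is a constant $c>0$ such that, if $C\le c\log N$, some integer $K'\in[K,e^{O(C)}K]$ satisfies $\cos(\nu,\nu^{K'})\ge e^{-O(C)}$ for $m=1$.*

*(b) If the learner is also $\Lambda$-stable and $N\ge N_0(C,\Lambda)$, the same $K'$ satisfies $\cos(\nu,\nu^{K'})\ge c(C,\Lambda)>0$ for every $m\geq1$.*

Let $M_{\rm loo}(J)$ be defined like $M(J)$, using the label premiums of LOO.

**Theorem 5 (LOO is local and need not transfer).**

*(a) Every $C$-optimal learner has $|\mathbb EM_{\rm loo}(J)-1|\lesssim C(K/J)^{\alpha/d}$.*

*(b) For every large $N$ there is an $O(1)$-optimal learner whose LOO scores at one validation point are all zero with probability $1-O(K^{-1/2})$. Their cosine with both $K'$NN-LOO and $K'$NN-Shapley is $O(K^{-1/4})$ in absolute value, for every $K'<N$.*

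Theorems 2(a) and 5(a) answer Q2. For every rate-optimal learner, the expected cumulative LOO premium levels off at 1 beyond ranks of order $K$. The Shapley premium keeps growing, and reaches $\log N+O(1)$ at $J=c_0N$.

## 4. Case Studies

**Deep networks.** Training a network is not known to be stable or differentiable in the data. Theorem 2(a,b) needs neither property.

**Corollary 1.** *Let $\alpha<d$. There are sparse ReLU architectures of depth $O(\log k)$ whose least squares fits on $k$ points, clipped to $[0,1]$, form a $C$-optimal learner with $C=o(\log N)$. For this learner, $M(J)/M_{\rm knn}(J)\to\kappa$ in probability when $KN^\epsilon\le J\le\sqrt{NK}$. Also $\cos(\nu,\nu^{K'})\ge N^{-o(1)}$ for $m=1$ and some $K'=N^{\gamma+o(1)}$.*

**Accuracy as the utility.** A classifier need not estimate $\eta$ at all. Let $f_S(x)$ now be its probability of predicting 1, which may be exactly 0 or 1. Then $U$ is accuracy. Let $\vartheta$ be the density at $1/2$ of the random variable $\eta(x)$, where $x\sim Q$.

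**Theorem 6.** *Suppose the excess classification risk satisfies*

$$\mathbb E\int|2\eta-1|\,\big|f_S-\mathbf 1[\eta>1/2]\big|\,dQ\le C^2k^{-\gamma}\qquad\text{for all }k=|S|\le N .$$

*Then $|\mathbb EM(J)-\vartheta\kappa M_{\rm knn}(J)|\lesssim C$.*

This is the rate of plug-in classifiers under a margin condition with exponent one [17].

## 5. Conclusion

In the nonparametric model, the $1/\text{rank}$ formula of $K$NN-Shapley describes every rate-optimal learner, and their exact Shapley values correlate with the surrogate. LOO has no comparable correlation guarantee.

The results have limits. They concern binary noisy labels and a randomly perturbed target, and we make no claim for each fixed target. The harmonic law describes sums over ranks, averaged over validation points. The constant in the correlation bound may be small, and $K'$ may depend on the learner. Corollary 1 concerns exact empirical minimizers.

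## References

[1] R. Jia, F. Wu, X. Sun, J. Xu, D. Dao, B. Kailkhura, C. Zhang, B. Li, D. Song. Scalability vs. utility: Do we have to sacrifice one for the other in data importance quantification? CVPR 2021; arXiv:1911.07128.

[2] R. Jia et al. Efficient task-specific data valuation for nearest neighbor algorithms. PVLDB, 2019.

[3] A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. ICML 2019.

[4] R. Jia et al. Towards efficient data valuation based on the Shapley value. AISTATS 2019.

[5] Y. Kwon, M. Rivas, J. Zou. Efficient computation and analysis of distributional Shapley values. AISTATS 2021.

[6] M. Tamine, B. Heymann, M. Vono, P. Loiseau. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374.

[7] Z. Liu, K. Lee, Y. Zhang, W. Tang. Shapley density: A population approach to data valuation. arXiv:2612.09480.

[8] X. Yang, H.-W. Chen, M.-S. Chen, J. Pei. Local Shapley: Model-induced locality and optimal reuse in data valuation. arXiv:2603.03672.

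[9] Y. Zhao, C. Du, X. Zheng, T. Pang, M. Lin. Nonparametric data attribution for diffusion models. arXiv:2510.14269.

[10] P. Geertsema, S. Geertsema. Influence is the target-response Jacobian times residuals. arXiv:2610.27689.

[11] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[12] A. Derumigny, J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. Ann. Statist., 2023.

[13] P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist., 2021.

[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

[15] C. Stone. Optimal global rates of convergence for nonparametric regression. Ann. Statist., 1982.

[16] E. Giné, R. Nickl. Mathematical Foundations of Infinite-Dimensional Statistical Models. Cambridge, 2016.

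[17] J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. Ann. Statist., 2007.

[18] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. Ann. Statist., 2020.

[19] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. A Distribution-Free Theory of Nonparametric Regression. Springer, 2002.

## Appendix A. Preliminaries

Put $u=J/N$, $r=u^{1/d}$, $k_J=u^{-\kappa}\le N$ and $\rho_k=Ck^{-\gamma/2}$. Then

$$\rho_k\sqrt{ku}=C(k/k_J)^{(1-\gamma)/2},\qquad \rho_kr^{-\alpha}=C(k_J/k)^{\gamma/2},\qquad \sum_{k_J\le k\le N}\frac1k=\kappa\log\frac JK+O(1).\tag{1}$$

The validation label is 1 unless stated otherwise. Write $e_S=f_S-\eta$. The symbol $\|\cdot\|$ denotes the $L^2$ norm over all randomness, including $x\sim Q$, with the Euclidean norm on vectors.

Let $\partial_iH$ be $H$ at $y_i=1$ minus $H$ at $y_i=0$, with $\eta$ fixed. Let $\mathbb E_i$ integrate over $y_i$ only. Put $\varepsilon_i=y_i-\eta(x_i)$ and $s_i=\varepsilon_i/[\eta(x_i)(1-\eta(x_i))]$, so $|s_i|\le4$. Directly from the definitions,

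$$\mathbb E_i[s_iH]=\partial_iH,\qquad \delta_i(x)=\sum_{k=1}^N\frac1k\operatorname*{avg}_{|S|=k}\mathbf 1[i\in S]\,\partial_if_S(x).\tag{2}$$

Define the population rank and its window by

$$V_x(z)=\mu\{z':|\iota(z')-\iota(x)|\le|\iota(z)-\iota(x)|\},\qquad g_x(z)=G(V_x(z)/u).$$

Given $x$, the variables $V_x(x_i)$ are i.i.d. uniform. Let $R_i$ be the sample rank of $x_i$.

**Lemma 1.** *The following hold uniformly for $x$ in the support of $Q$.*

*(i) $V_x(z)\asymp|z-x|^d$. For each interior $z$, $V_x(z)/V_z(x)\to1$ as $x\to z$.*

*(ii) For constants $b_1,b_2>0$, the window $g_x$ equals 1 on $B(x,b_1r)$ and vanishes outside $B(x,b_2r)$. Moreover,*

$$\int g_x\,d\mu\le2u,\qquad \sup_z\int g_x(z)\,dQ(x)\lesssim u,\qquad \sum_\lambda\frac{\langle g_x,\psi_\lambda\rangle^2}{\sigma_\lambda^2}\lesssim r^{-2\alpha}.$$

*(iii) The differences $\Delta_i=G(R_i/J)-g_x(x_i)$ satisfy $\mathbb E\sum_i\Delta_i^2\lesssim1$.*

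*Proof.* The map $\iota$ is bi-Lipschitz on $\mathcal X$, which gives the first claim. In polar coordinates, $|\iota(x+s\omega)-\iota(x)|$ is $s$ times a smooth positive function, for small $s$. By the implicit function theorem, the embedded ball of small radius $t$ has mass $t^d$ times a smooth positive function of $(x,t)$. This completes (i).

It also shows that derivatives of $g_x$ of order $n$ are $O(r^{-n})$. So the squared Sobolev norm of $g_x$ of order $\alpha+d/2$ is $O(r^{-2\alpha})$. The last bound in (ii) is the wavelet characterization of this norm [16, Section 4.3]. The rest of (ii) follows from (i).

For (iii), uniform order statistics satisfy $\mathbb E(NV_{(j)}-j)^2\lesssim j$. Since $G$ is Lipschitz, ranks $j\le4J$ contribute $O(1)$. Larger ranks contribute at most $(B-4J+1)_+$, where $B\sim{\rm Bin}(N,2u)$. This has mean $O(1)$. ∎

**Lemma 2.** *A $C$-optimal learner has $\|\nu\|+\|\delta\|\lesssim\rho_N$ at one validation point. If it is $\Lambda$-stable, the Shapley vector $\bar\nu$ of its population utility has $\|\bar\nu\|\lesssim\Lambda N^{-1/2}\log N$.*

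*Proof.* Fix $D$, and let $S$ be uniform among its subsets of size $k$. Grouping the Shapley formula by size gives

$$\nu_i=\frac{U(D)}N+\sum_{k=1}^{N-1}\frac{N}{k(N-k)}{\rm Cov}_k\big(U(S),\mathbf 1[i\in S]\big).$$

The covariance matrix of the indicators has norm at most $2k(N-k)/N^2$. Hence

$$|\nu|\le N^{-1/2}+\sqrt2\sum_{k<N}\frac{{\rm sd}_k(U)}{\sqrt{k(N-k)}} .$$

In the first case, $\|{\rm sd}_k\|\le\rho_k$. In the second, $\|{\rm sd}_k\|\le\Lambda/\sqrt k$ by the Efron–Stein inequality. Minkowski's inequality gives both bounds. Finally, $\mathbb E_i\nu_i^2\ge\frac3{16}(\partial_i\nu_i)^2=\frac3{16}\delta_i^2$. ∎

**Lemma 3.** *Let $\theta$ have a density $w$ on a finite-dimensional box, equal to $\prod_\lambda\pi(\theta_\lambda/\sigma_\lambda)$ times a smooth positive function. For a smooth vector field $F$, put $\mathcal DF={\rm div}F+F\cdot\nabla\log w$. For smooth $H$,*

$$\mathbb E[H\,\mathcal DF]=-\mathbb E[F\cdot\nabla H],\qquad \mathbb E(\mathcal DF)^2=-\mathbb E[F^\top(\nabla^2\log w)F]+\mathbb E\,{\rm tr}\big((\nabla F)^2\big).$$

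*Proof.* The first identity is integration by parts. Since $w$ vanishes to fourth order at the boundary, it also applies to $H=\mathcal DF$. With $F'=(F\cdot\nabla)F$, we have

$$F\cdot\nabla\mathcal DF=F^\top(\nabla^2\log w)F+\mathcal DF'-{\rm tr}\big((\nabla F)^2\big).$$

Now use $\mathbb E\mathcal DF'=0$. ∎

We apply Lemma 3 to $\theta_\lambda=\sigma_\lambda\xi_\lambda$, under either the prior or the posterior given a sample $S$ of size $k$. Put $\ell=\pi'/\pi$. Then $\mathbb E\ell(\xi)=0$, and $\mathbb E\ell(\xi)^2$ and $\mathbb E|\ell'(\xi)|$ are finite. For the posterior,

$$\frac{\partial\log w}{\partial\theta_\lambda}=\sum_{i\in S}s_i\psi_\lambda(x_i)+\frac{\ell(\xi_\lambda)}{\sigma_\lambda},\qquad -\nabla^2\log w=\sum_{i\in S}s_i^2\psi(x_i)\psi(x_i)^\top-{\rm diag}\Big(\frac{\ell'(\xi_\lambda)}{\sigma_\lambda^2}\Big).$$

Define

$$Z_x=\sum_{i\in S}s_ig_x(x_i),\qquad P_x=\sum_\lambda\langle g_x,\psi_\lambda\rangle\frac{\ell(\xi_\lambda)}{\sigma_\lambda}.$$

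By Lemma 1, $\mathbb EZ_x^2\lesssim ku$ and $\mathbb EP_x^2\lesssim r^{-2\alpha}$. The first identity of Lemma 3 gives

$$\mathbb E[H(Z_x+P_x)]=-\mathbb E[D_xH],\tag{3}$$

where $D_x$ differentiates along $\eta+tg_x$ with $S$ fixed. The learner is constant in this differentiation, which is why it needs no smoothness.

In each use of Lemma 3, we first truncate $g_x$ to finitely many wavelet levels and condition on the other coefficients. We then pass to the limit. This is valid because the expansion of $g_x$ converges uniformly in $(x,z)$, and that of $P_x$ converges in $L^2$.

## Appendix B. Proof of Theorem 2

Put

$$a_x(S)=\sum_{i\in S}g_x(x_i)\,\partial_if_S(x),\qquad a(S)=\int a_x(S)\,dQ,$$

and let $\bar a_k$ be the average of $a(S)$ over the subsets of $D$ of size $k$. By (2),

$$\tilde M:=\int\sum_ig_x(x_i)\delta_i(x)\,dQ=\sum_{k=1}^N\frac{\bar a_k}k .$$

Lemmas 1(iii) and 2 give $\mathbb E|M-\tilde M|\lesssim\rho_N$. It therefore suffices to study $\tilde M$.

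### B.1 The expectation

We allow a weight $\omega=\omega(\eta(x))$, equal either to 1 or to $\eta(x)(1-\eta(x))$. The second choice is needed in Appendix D.

By (2), $\mathbb E[\omega a_x(S)]=\mathbb E[\omega e_S(x)Z_x]$. Cauchy–Schwarz gives

$$\int|\mathbb E[\omega a_x(S)]|\,dQ\lesssim\rho_k\sqrt{ku}.\tag{4}$$

Next apply (3) to $H=\omega e_S(x)$. Since $g_x(x)=1$, we have $D_xH=\omega'e_S(x)-\omega$. Thus, with $\bar\omega=\mathbb E\int\omega\,dQ$,

$$\int\mathbb E[\omega a_x(S)]\,dQ=\bar\omega+O(\rho_kr^{-\alpha}).\tag{5}$$

Use (4) for $k<k_J$ and (5) for $k\ge k_J$. By (1), the errors sum to $O(C)$ against the weights $1/k$. Hence

$$\mathbb E\int\omega\sum_ig_x(x_i)\delta_i(x)\,dQ=\bar\omega\,\kappa\log(J/K)+O(C).\tag{6}$$

Taking $\omega=1$ proves (a).

### B.2 Concentration without stability

For $|S|=k$, define

$$v_i=\int g_x(x_i)e_S(x)\,dQ,\qquad b(S)=\sum_{i\in S}s_iv_i=\int Z_xe_S(x)\,dQ,\qquad \Gamma_k=\sum_{i\in S}\mathbb Ev_i^2 .$$

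**Step 1: bounds on $\Gamma_k$.** By Cauchy–Schwarz and Lemma 1(ii),

$$\Gamma_k\lesssim u\,\mathbb E\int n_xe_S(x)^2\,dQ,\qquad n_x=\sum_{i\in S}g_x(x_i).$$

Since $n_x\le k$, we always have $\Gamma_k\lesssim ku\rho_k^2$.

If $k\ge k_J$, then $ku\ge k^\gamma$. The variable $n_x$ is dominated by ${\rm Bin}(k,2u)$, so it exceeds $4ku$ with probability at most $e^{-2k^\gamma/3}$. Also $|e_S|\le1$ and $ke^{-2k^\gamma/3}\lesssim1\le ku\rho_k^2$. Therefore

$$\Gamma_k\lesssim ku^2\rho_k^2\qquad(k\ge k_J).$$

**Step 2: replacing $a$ by $b$.** By (2), $b(S)-a(S)=\sum_{i\in S}W_i$, where $W_i=s_iv_i-\mathbb E_i[s_iv_i]$. We have $\sum_i\|W_i\|^2\le16\Gamma_k$.

Condition on $\eta$ and take Hoeffding decompositions. Every nonzero component of $W_i$ involves the index $i$. So the order-$n$ part of $\sum_iW_i$ has squared norm at most $n\sum_i\|W_i^{(n)}\|^2$.

Averaging a symmetric function over the $k$-subsets of $D$ multiplies the squared norm of its order-$n$ part by $\binom kn/\binom Nn\le(k/N)^n$. For $1\le n\le k$,

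$$n(k/N)^n\le\frac kN\sum_{j<n}(k/N)^j\le\frac{2k}{N-k+1}.$$

Writing $\bar b_k$ for the subset average of $b$, we obtain

$$\|\bar b_k-\bar a_k\|\lesssim\sqrt{\frac{k\Gamma_k}{N-k+1}} .\tag{7}$$

This averaging is what controls learners that react erratically to single labels.

**Step 3: concentration of $b$.** Apply Lemma 3 to the posterior, with

$$F_\lambda=\int\langle g_x,\psi_\lambda\rangle\,e_S(x)\,dQ .$$

Then $\sum_\lambda F_\lambda\psi_\lambda(x_i)=v_i$. Also $\partial F_\lambda/\partial\theta_{\lambda'}=-\int\langle g_x,\psi_\lambda\rangle\psi_{\lambda'}(x)\,dQ$, so ${\rm div}F=-\int g_x(x)\,dQ=-1$. Hence

$$\mathcal DF=b(S)-1+\int P_xe_S(x)\,dQ .$$

The second identity of Lemma 3 has three terms.

- The likelihood Hessian contributes at most $16\Gamma_k$.
- The prior Hessian contributes $O(\rho_k^2r^{-2\alpha})$. Indeed, $\mathbb E[F_\lambda^2\mid\eta]\le\rho_k^2\int\langle g_x,\psi_\lambda\rangle^2dQ$, and Lemma 1(ii) applies.
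- The trace equals $\iint g_x(x')g_{x'}(x)\,dQ\,dQ\lesssim u$.

Since $\mathbb E|\int P_xe_S\,dQ|\lesssim\rho_kr^{-\alpha}$, we get

$$\mathbb E|b(S)-1|\lesssim\sqrt{\Gamma_k}+\rho_kr^{-\alpha}+\sqrt u .\tag{8}$$

By Jensen's inequality, the same bound holds for $\bar b_k$.

**Step 4: summing over sizes.** For fixed $t>0$ and $n\le N$,

$$\sum_{k\le n}k^{t-1}\Big(1+\sqrt{\tfrac{k}{N-k+1}}\Big)\lesssim n^t .$$

We use this with $t=(1-\gamma)/2$. For $k<k_J$, we have $\mathbb E|b(S)|\lesssim\rho_k\sqrt{ku}$. Together with (1), (7) and the first bound on $\Gamma_k$, this gives $\sum_{k<k_J}\mathbb E|\bar a_k|/k\lesssim C$.

For $k\ge k_J$, use (7), (8) and the second bound on $\Gamma_k$:

$$\sum_{k\ge k_J}\frac{\mathbb E|\bar a_k-1|}k\lesssim C+CuN^{(1-\gamma)/2}+\sqrt u\log N .$$

Here $uN^{(1-\gamma)/2}\asymp J/\sqrt{NK}$. The last term is at most 1 if $u\le\log^{-2}N$, and is $O(J/\sqrt{NK})$ otherwise. With (1), this proves (b).

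### B.3 Stable learners

Now $|a(S)|\le\Lambda$ and $|M|\le\Lambda(1+\log N)$. So (c) is trivial if $C>N^{\gamma/2}$, and we may assume $\rho_N\le1$.

Let $A_k=\mathbb E[a(S)\mid\eta]$. The variance bound for U-statistics gives $\|\bar a_k-A_k\|\le\Lambda\sqrt{k/N}$. These errors contribute $O(\Lambda)$ to $\tilde M$.

Apply Lemma 3 to the prior, with $F_\lambda=\int\langle g_x,\psi_\lambda\rangle\,\mathbb E[e_S(x)\mid\eta]\,dQ$. Put

$$B(x,z)=k\,\mathbb E[\partial_1f_S(x)\mid x_1=z,\eta],\qquad T(z',z)=\int g_x(z')B(x,z)\,dQ(x)-g_z(z')\frac{q(z)}{p(z)} .$$

The derivative of $\mathbb E[f_S(x)\mid\eta]$ in direction $\psi$ is $\int B(x,z)\psi(z)\,d\mu(z)$. It follows that

$${\rm div}F=\int T(z,z)\,d\mu=A_k-1,\qquad {\rm tr}\big((\nabla F)^2\big)=\iint T(z',z)T(z,z')\,d\mu\,d\mu .$$

Stability gives $\int|B(x,z)|\,dQ(x)\le\Lambda$. Therefore $|T|\lesssim\Lambda$ and $\int|T(z',z)|\,d\mu(z')\lesssim\Lambda u$, so the trace is $O(\Lambda^2u)$. The prior terms are bounded as in Step 3. Hence

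$$\mathbb E|A_k-1|\lesssim\rho_kr^{-\alpha}+\Lambda\sqrt u .$$

We also have $|A_k|\le\Lambda$ and $|A_k|\lesssim\rho_k\sqrt{ku}$. By (1), with $t=\min(\gamma,1-\gamma)/2$,

$$\mathbb E\big|A_k-\mathbf 1[k\ge k_J]\big|\lesssim\min\big\{\Lambda,\,Ce^{-t|\log(k/k_J)|}\big\}+\Lambda\sqrt u .$$

Summing against $1/k$ proves (c). ∎

## Appendix C. Proof of Theorem 3

Choose $C_0$ so large that $f^0$ is $C_0/2$-optimal. Suppose $|h_S|\le1/4$ and $\mathbb E\int h_S^2\,dQ\le\rho_k^2/4$ for every $\eta\in\mathcal H$. Then both $f^0+h$ and $f^0-h$ are $C$-optimal. Their profiles differ by $2M^h$, where $M^h$ is computed from $h$ by (2). It therefore suffices to make $M^h$ large. The assumption on $C$ gives $\rho_N\le Cr^\alpha\le c_1$.

**The expectation.** Choose a smooth $\varphi$ supported in $B(0,b_1)\cup\{b_2<|z|<2b_2\}$. Let it have integral 1 on the inner ball, and choose its outer part so that all moments of $\varphi$ of order less than $\alpha$ vanish. For $k_J/2\le k\le k_J$, put

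$$L_S(x)=\frac1{kr^d}\sum_{i\in S}\frac{y_i}{p(x_i)}\varphi\Big(\frac{x_i-x}r\Big).$$

Here $ku\asymp r^{-2\alpha}$. Taylor's theorem and Rosenthal's inequality give $\mathbb E[L_S(x)^4\mid\eta]\lesssim r^{4\alpha}$. By (2),

$$\mathbb E[L_S(x)Z_x]=\int\varphi(z)g_x(x+rz)\,dz=1 .$$

Let $h_S$ be $\epsilon CL_S$ clipped to $[-1/4,1/4]$ at these sizes, and zero at all other sizes. For a small constant $\epsilon$, it meets the requirements above. Clipping changes a number $t$ by at most $t^2$, so

$$\mathbb E[h_S(x)Z_x]\ge\epsilon C-O(\epsilon^2C^2r^\alpha)\ge\epsilon C/2$$

when $c_1$ is small. Sum against $1/k$, and subtract the rank error $O(\rho_N)=O(1)$. This gives $\mathbb EM^h\gtrsim C$ once $C_0$ is large.

**The fluctuations.** Let $\bar y_S$ be the mean label in $S$. For a small constant $\epsilon$, consider

$$h_S=\tfrac12\rho_N\exp\big(\mathrm i\epsilon\sqrt N\,\bar y_S\big)\quad\text{for }|S|\ge N/2,$$

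and zero otherwise. Its real and imaginary parts both meet the requirements. For $k\ge N/2$ and $i\in S$,

$$\partial_ih_S=\frac{\mathrm i\epsilon\sqrt N}k\,h_S\,(1+O(\epsilon)).$$

Among the $k$-subsets containing $i$, the average of $|\bar y_S-\bar y_D|$ is $O(N^{-1/2})$. So (2) gives, uniformly in $i$ and $D$,

$$\delta_i=\frac{\mathrm i\epsilon}{\sqrt N}\,h_D\Big(\sum_{N/2\le k\le N}\frac1k\Big)(1+O(\epsilon)).$$

Thus $|M^h|\gtrsim J\rho_N/\sqrt N\asymp CJ/\sqrt{NK}$ for every dataset. Either the real or the imaginary part has expected absolute value of at least this order. ∎

## Appendix D. Proof of Theorem 4

Put $\beta=\min(\alpha,1)/(4d)$. By Lemma 1(i), $|\eta(z)-\eta(x)|\lesssim V_x(z)^\beta$.

**Lemma 4.** *Let $1\le K'\le N$ and $t_i=\max(NV_x(x_i),K')$. Then $\nu_i^{K'}=\varepsilon_i/t_i+\zeta_i$, where*

$$\mathbb E[\zeta_i^2\mid\eta,x,x_i]^{1/2}\lesssim t_i^{-1}(t_i/N)^\beta+t_i^{-3/2}.$$

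*Proof.* Write $V=V_x(x_i)$ and $j'=\max(R_i,K')$. Theorem 1 can be rewritten as

$$\nu_i^{K'}=\frac{y_i-\eta(x)}{j'}+\frac{\eta(x)}N-\sum_{l>j'}\frac{y_{(l)}-\eta(x)}{l(l-1)} .$$

Condition also on $R_i$. For $l>R_i$, the conditional mean of $V_x(x_{(l)})$ is at most $V+l/N$. The label noises are centered and independent given the features. So $\nu_i^{K'}-\varepsilon_i/j'$ has conditional $L^2$ norm at most a constant times

$$\frac{V^\beta+(j'/N)^\beta}{j'}+j'^{-3/2}.$$

Finally, $R_i-1\sim{\rm Bin}(N-1,V)$. Hence $j'-t_i$ has $L^4$ norm $O(\sqrt{t_i})$, and Chernoff's bound shows that $1/j'$ has $L^4$ norm $O(1/t_i)$. Average the last display over $R_i$. Replacing $1/j'$ by $1/t_i$ costs $O(t_i^{-3/2})$. ∎

### D.1 One validation point

Changing the validation label replaces each value by $1/N$ minus itself, for both the learner and the surrogate. This changes inner products by $O(1/N)$, so we take the label to be 1.

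Let $K_0=e^{c_2C}K$, where $c_2$ is a large constant. Take $c$ in the theorem so small that $2K_0\le N^{(1+\gamma)/2}$ and $N$ is large. Put $\omega=\eta(x)(1-\eta(x))$ and

$$I(L)=\mathbb E\sum_i\frac{\omega\,\delta_i(x)}{\max(NV_x(x_i),L)} .$$

The measure $-G'(b)\,db$ is a probability measure on $[1,2]$. For every $j>0$,

$$\int_{K_0}^\infty G(j/J)\frac{dJ}{J^2}=\int_1^2\frac{b}{\max(j,bK_0)}\,(-G'(b))\,db .$$

Since $\bar\omega\ge3/16$, the right side of (6) is at least 1 for all $K_0\le J\le c_0N$, once $c_2$ is large. The range $J>c_0N$ contributes at most $1/(c_0N)$ to each weight. By Lemma 2, its total effect is $O(\rho_NN^{-1/2})$. Therefore

$$\int_1^2b\,I(bK_0)\,(-G'(b))\,db\ge\frac1{2K_0}-O(\rho_NN^{-1/2})\ge\frac1{3K_0},$$

again for $c$ small. Choose $b$ with $I(bK_0)\ge1/(6K_0)$, and set $K'=\lceil bK_0\rceil$.

By (2), $\mathbb E_i[\nu_i\varepsilon_i]=\eta(x_i)(1-\eta(x_i))\,\delta_i$. Replacing the factor $\eta(x_i)(1-\eta(x_i))$ by $\omega$, and $K'$ by $bK_0$, changes the weight of $\delta_i$ by no more than the error in Lemma 4, up to a constant. Since $V_x(x_i)$ is uniform, the vector of these errors has squared norm at most a constant times

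$$K_0^{-1}\big[(K_0/N)^{2\beta}+K_0^{-1}\big]\lesssim K_0^{-1}N^{-2c_3}$$

for a constant $c_3>0$. Lemma 2 and Cauchy–Schwarz now give

$$\mathbb E\sum_i\nu_i\nu_i^{K'}=I(bK_0)+O\big(\rho_NK_0^{-1/2}N^{-c_3}\big)\ge\frac1{7K_0},\tag{9}$$

provided $c$ is small enough.

Theorem 1 gives $|\nu^{K'}_{(j)}|\le1/\max(j,K')$, so $\|\nu^{K'}\|^2\le2/K'$. Together with $\|\nu\|\lesssim CK^{-1/2}$, this proves (a).

### D.2 Any number of validation points

Here $C$ and $\Lambda$ are fixed and $N\to\infty$. All estimates are uniform over learners. Let $\bar\nu$ and $\bar\nu'$ be the Shapley vectors of the learner and the surrogate under their population utilities. We claim that

$$\|\bar\nu\|^2+\|\bar\nu'\|^2=O_\Lambda\Big(\frac{\log^2N}N\Big),\qquad \mathbb E\sum_i\bar\nu_i\bar\nu_i'\gtrsim\frac{\log^2N}N .\tag{10}$$

The values for $m$ validation points are averages of $m$ conditionally i.i.d. vectors. Their expected inner product is $1/m$ times the left side of (9), up to a negligible label correction, plus $(1-1/m)\,\mathbb E\sum_i\bar\nu_i\bar\nu'_i$. Their squared norms are $O_{C,\Lambda}\big(1/(mK)+N^{-1}\log^2N\big)$. So (9) and (10) imply (b).

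To prove (10), put $\chi=2\eta-1$ and $L=\log(N/K')\asymp\log N$. Then

$$\bar\nu_i'=\int\chi(x)\,\nu_i^{K'}(x)\,dQ+O(1/N).$$

Since $Q\{x:V_x(z)\le t\}\lesssim t$, Lemma 4 and Minkowski's inequality give $\|\int\chi\zeta_i\,dQ\|\lesssim1/N$.

For the main term, the functions

$$z\mapsto\frac1L\int\frac{\chi(x)\,dQ(x)}{\max(V_x(z),K'/N)}$$

are uniformly bounded, and converge almost everywhere to $\chi q/p$. Indeed, the complement of a fixed neighborhood of $z$ contributes $O(1/L)$. Near $z$, we use Lemma 1(i), continuity, and the identity $\int d\mu(x)/\max(V_z(x),K'/N)=L+1$. Thus, in $L^2$,

$$\bar\nu_i'=\frac LN\,\varepsilon_i\,\frac{\chi q}p(x_i)+o(L/N).$$

With Lemma 2, this gives the norm bounds in (10). By (2), it also gives

$$\mathbb E\sum_i\bar\nu_i\bar\nu_i'=\frac LN\,\mathbb E\sum_ig(x_i)\,\partial_i\bar\nu_i+o(L^2/N),\qquad g=\eta(1-\eta)\frac{\chi q}p .$$

Approximate $g$ in $L^2({\rm prior}\otimes\mu)$ by a finite sum $\tilde g=\sum_\lambda b_\lambda(\xi)\psi_\lambda$, whose coefficients are polynomials in finitely many $\xi$'s. As in Lemma 2, $\|(\partial_i\bar\nu_i)_i\|\lesssim\Lambda N^{-1/2}\log N$. So replacing $g$ by $\tilde g$ changes the last expectation by $O(\Lambda\|g-\tilde g\|\log N)$.

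We have $\partial_i\bar\nu_i=\int\chi\delta_i\,dQ$. Use (2), and then the first identity of Lemma 3 in coordinate $\lambda$, with $H=\chi(x)b_\lambda e_S(x)$. Every resulting term that still contains $e_S$ is $O_{\tilde g}(\rho_k)$. Therefore

$$\mathbb E\sum_i\tilde g(x_i)\,\partial_i\bar\nu_i=\sum_{k\le N}\frac1k\Big[\mathbb E\int\chi\tilde g\,dQ+O_{\tilde g}(\rho_k)\Big].$$

Finally,

$$\mathbb E\int\chi g\,dQ=\mathbb E\int\chi^2\eta(1-\eta)\frac qp\,dQ>0 .$$

Choosing $\tilde g$ close enough to $g$, and then $N$ large, proves (10). ∎

## Appendix E. Proof of Theorem 5

**(a)** The LOO premium is $\partial_if_D(x)$. By (2),

$$\mathbb EM_{\rm loo}(J)=\mathbb Ea(D)+\mathbb E\Big[e_D(x)\sum_i\Delta_is_i\Big].$$

The last term is $O(\rho_N)$ by Lemma 1(iii). By (5), the first is $1+O(\rho_Nr^{-\alpha})$. It remains to note that $\rho_Nr^{-\alpha}\asymp C(K/J)^{\alpha/d}$.

**(b)** Take $f^0$, with the same bandwidth at sizes $N-1$ and $N$. Then $|f_D^0(x)-f^0_{D\setminus i}(x)|\lesssim1/K$ for all $i$. At these two sizes, round the output to a common grid of mesh $K^{-1/2}$. The learner remains $O(1)$-optimal.

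If the grid has a uniformly random offset, a rounding boundary lies within $O(1/K)$ of $f_D^0(x)$ with probability $O(K^{-1/2})$. Otherwise all LOO scores vanish. Fix an offset for which this probability bound holds.

Let $\nu'$ be either surrogate vector. We always have $|\nu'|^2\le2/K'$. Each of the $K'$ nearest points has premium $1/K'$, so $\mathbb E|\nu'|^2\ge3/(16K')$. Apply Cauchy–Schwarz on the event that some LOO score is nonzero. The absolute cosine is at most a constant times the square root of that event's probability. (We take the cosine to be zero if the LOO vector is almost surely zero.) ∎

## Appendix F. Proofs for Section 4

**Proof of Corollary 1.** We use Theorem 5 and Lemma 5 of [18]. For every large $W$, they give a class of ReLU networks of depth $O(\log W)$ and width $O(W)$, with $O(W\log W)$ nonzero parameters bounded by 1. The class approximates every $\eta\in\mathcal H$ uniformly within $O(W^{-\alpha/d})$. The logarithm of its sup-norm $\epsilon$-covering number is

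$$O\big(W\log W\,(\log^2W+\log(1/\epsilon))\big).$$

Clipping preserves both properties.

For bounded responses and a bounded class, least squares has expected squared error at most a constant times the squared approximation error, plus $O(1/k)$ times one plus the log covering number at scale of order $1/k$ [19, Theorem 11.4]. Take $W\asymp(k/\log^3k)^{1-\gamma}$. The error is then $O((\log^3k/k)^\gamma)$, so $C\lesssim(\log N)^{3\gamma/2}$. This is $o(\log N)$ when $\alpha<d$. Apply Theorems 2(b) and 4(a). ∎

**Proof of Theorem 6.** Put $f^*=\mathbf 1[\eta>1/2]$, $e=f_S(x)-f^*(x)$ and $\mathsf m=|2\eta(x)-1|$. For any random variable $W$ and any $t>0$,

$$|eW|\le t|e|\mathsf m+|W|\,\mathbf 1[|W|>t\mathsf m].\tag{11}$$

The first term has expectation at most $t\rho_k^2$. Because of the coefficient $\xi_*$, the margin $\mathsf m$ has a bounded density given $x$ and all the $\xi_\lambda$.

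For $W=P_x$, which does not involve $\xi_*$, the last term of (11) has expectation $O(r^{-2\alpha}/t)$.

For $W=Z_x$ and $ku\ge1$, we have $\mathbb E[Z_x^4\mid\eta,x]\lesssim(ku)^2$. The conditional expectation of the last term is then $O\big(\min\{\sqrt{ku},(ku)^2/(t\mathsf m)^3\}\big)$. Integrating over $\mathsf m$ gives $O(ku/t)$.

Optimizing $t$ in each case yields

$$\mathbb E|eP_x|\lesssim\rho_kr^{-\alpha},\qquad \mathbb E|eZ_x|\lesssim\rho_k\sqrt{ku}\quad(ku\ge1).$$

Since $\mathbb Ea(S)=\mathbb E[eZ_x]$, the bound (4) holds with $\omega=1$ when $ku\ge1$. For $ku<1$, we use $\mathbb E|Z_x|\lesssim ku$ instead. These sizes contribute $O(1)$ in total.

By (3) with $H=f_S(x)$,

$$\mathbb Ea(S)=-\mathbb E[f^*(x)P_x]+O(\rho_kr^{-\alpha}).$$

Integrating out $\xi_*$ turns $f^*(x)$ into a smooth function of the other coefficients. Its derivative along $g_x$ is the conditional density of $\eta(x)$ at $1/2$. So (3) gives $-\mathbb E[f^*(x)P_x]=\vartheta$. Summing as in Appendix B.1,

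$$\mathbb E\tilde M=\vartheta\kappa\log(J/K)+O(C).$$

It remains to pass to sample ranks. Let $\Psi=\sum_kk^{-1}\operatorname{avg}_{|S|=k}f_S(x)$, so that $\delta_i=\partial_i\Psi$. The variance bound for U-statistics gives

$$\|\Psi-\mathbb E[\Psi\mid\eta,x]\|\le\sum_{k\le N}\frac1k\sqrt{k/N}\le2 .$$

By (2) and Lemma 1(iii),

$$|\mathbb E(M-\tilde M)|=\Big|\mathbb E\Big[\big(\Psi-\mathbb E[\Psi\mid\eta,x]\big)\sum_i\Delta_is_i\Big]\Big|\lesssim1 .\qquad∎$$
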